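# Learning Every Top-K List of a Lexicographic Preference Tree from Positive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a lexicographic preference tree from a history of chosen alternatives. Existing finite-sample guarantees bound the excess mean rank divided by the number of alternatives. This quantity can be exponentially small even when the learnt model recommends almost only wrong alternatives. We ask instead that, for every $K$ simultaneously, the first $K$ alternatives of the learnt order cover as much probability as the best $K$ alternatives, up to $\varepsilon$. For targets with $n$ attributes of at most $d$ values, at most $k$ attributes per node and any number of leaves, we achieve this with probability $1-\delta$ from $O((d^k+k\ln n+\ln(1/\delta))/\varepsilon^2)$ examples, which is optimal. The algorithm runs in polynomial time for fixed $k$. It also tolerates adversarial corruption of a fraction $\Omega(\varepsilon/\log(1/\varepsilon))$ of the history, which is optimal up to the logarithm.

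## 1 Introduction

A configurator can show its user only a tiny part of a combinatorial catalogue. To choose that part it needs a model of the user's preferences, and often the only data is a list of past sales. Fargier, Gimenez, and Mengin (2018) model these sales as draws from a distribution that decreases along a hidden preference order. They represent the order by a lexicographic preference tree with at most $k$ attributes per node, or $k$-LP-tree (Booth et al. 2010; Bräuning and Hüllermeier 2012).

Their main result, Proposition 2, states that a greedy algorithm recovers the hidden order if the empirical frequencies decrease strictly along it. With $N$ alternatives this requires at least $N(N-1)/2$ examples, and $N$ is exponential in the number $n$ of attributes. Fargier et al. (2022, Proposition 10) give a finite-sample bound. For trees with at most $\ell$ leaves and domains of size at most $d$, minimizing the empirical mean rank gives *ranking loss* at most $\varepsilon$, with probability $1-\delta$, from
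$$O\big(\ell^2d^{4k}\,(k\ln(d(n+1))+\ln(1/\delta))/\varepsilon^2\big)$$
examples. They compute the minimizer in polynomial time when $k=\ell=1$.

Apart from its dependence on $\ell$ and $d$, such a bound is limited by the loss itself. The ranking loss is the excess mean rank divided by $N$, so changing a tree below depth $\log_2(1/\varepsilon)$ changes it by $O(\varepsilon)$ only. Yet on their car data, Fargier, Gimenez, and Mengin (2018) report mean ranks as small as $7\cdot10^{-9}N$. At that scale, an error bound of $\varepsilon N$ says nothing for practical values of $\varepsilon$.

We prove a guarantee that holds at all scales. Our algorithm returns a $k$-LP-tree such that
$$\Pr[\text{learnt rank of the next sale}\le K]\ \ge\ \Pr[\text{true rank of the next sale}\le K]-\varepsilon\quad\text{for every }K.$$
It uses an optimal number of examples, runs in polynomial time for fixed $k$, and tolerates corrupted examples. The guarantee covers the ranking loss and every other bounded monotone cost of the rank, and it yields exact identification under the hypothesis of the 2018 result. The main difficulty is that all $n$ levels of the tree now matter, so the errors made at successive levels must not add up.

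Our criterion is related to minimum volume sets (Scott and Nowak 2006) and to the sup-norm distance between mass-volume curves (Clémençon and Thomas 2018). That distance compares volumes at equal mass, whereas we compare masses at equal volume. The top-down construction of the tree follows Booth et al. (2010) and Fargier, Gimenez, and Mengin (2018).

Section 2 presents LP-trees. Section 3 defines the loss and bounds the sampling error. Section 4 gives the algorithm, and Section 5 proves the guarantee and the lower bounds.

## 2 Lexicographic preference trees

### Notations

There are $n$ attributes, each with between $2$ and $d$ values, and $1\le k\le n$. An *outcome* assigns a value to every attribute. The set of outcomes is $\Omega$, and $N=|\Omega|$.

A *cube* is the set of outcomes that extend some partial assignment. The assigned attributes are *fixed* in the cube and the others are *free*. If $Y$ is a set of free attributes of a cube $A$, the *$Y$-cells* of $A$ are the cubes obtained by fixing $Y$ as well. They partition $A$ into parts of equal size. We write $A[W=w]$ and $A[W\ne w]$ for the parts of $A$ where attribute $W$ has, or does not have, value $w$.

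For a function $g$ on $\Omega$, let $g(E)=\sum_{o\in E}g(o)$. Let $x_+=\max(x,0)$. All constants hidden in asymptotic notation are absolute.

### LP-trees and their restrictions

In a *$k$-LP-tree*, each node carries a nonempty set of at most $k$ attributes and a linear order on the assignments of that set. An internal node has either one child per assignment or a single child shared by all assignments. Every attribute occurs exactly once on every branch. Two outcomes are compared by following their common branch to the first node on whose attributes they differ, and applying the order of that node.

Shared children can be unfolded into separate ones without changing the induced order, and so can the conditional tables allowed in some definitions. We put no bound on the size of the *target* tree, so we assume that it is unfolded. Its order is denoted by $\succ$. An *initial segment* of a set consists of its best outcomes for $\succ$.

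The restriction of $\succ$ to a cube $A$ is given by a $k$-LP-tree over the free attributes: keep the assignments compatible with $A$, erase the fixed attributes, and contract the nodes left empty. Let $\mathrm{root}(A)$ be the label of its root, with $\mathrm{root}(A)=\emptyset$ if $|A|=1$.

The labels $X_1,\dots,X_h$ along the most preferred branch of this tree are the *blocks* of $A$. They partition the free attributes. The *chain* of $A$ is
$$A=C_0\supset C_1\supset\dots\supset C_h,$$
where $C_j$ is the best $X_j$-cell of $C_{j-1}$. Each $C_j$ is an initial segment of $A$. The construction gives the following property.

**(R)** If $A'\subseteq C_{j-1}$ is a cube in which some attributes of $X_j$ are free, then these attributes form $\mathrm{root}(A')$.

**Proposition 1.** *Let $g\ge0$ be non-increasing along $\succ$. Let $A$ be a cube with blocks $X_i$ and chain $(C_i)$, and let $J=X_1\cup\dots\cup X_j$.*

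*(a) For every free attribute $W\notin J$ and every value $w$, we have $g(A\setminus C_j)\le4\,g(A[W\ne w])$.*

*(b) If a cube $A'\subseteq A$ fixes at least $t$ attributes that are free in $A$ and lie outside $J$, then $g(A'\setminus C_j)\le2^{1-t}g(A)$.*

*Proof.* On $A$, the function $g$ is a nonnegative combination of indicators of initial segments, so it suffices to treat the indicator of one segment $T$. If $T\subseteq C_j$, both left-hand sides vanish. Otherwise let $i\le j$ be least with $T\not\subseteq C_i$. Then $T$ contains some number $a\ge1$ of $X_i$-cells of $C_{i-1}$, and is covered by at most $a+1\le2a$ of them. The free attributes of $A$ outside $J$ remain free in these cells. Hence
$$|T\cap A[W\neq w]|\ge a|C_i|/2\ge|T|/4,\qquad |T\cap A'|\le2a|C_i|2^{-t}\le2^{1-t}|T|.\qquad\square$$

## 3 Learning every top-K list from a sales history

### The probabilistic model

We use the model of Fargier, Gimenez, and Mengin (2018). An unknown distribution $p$ on $\Omega$ satisfies $p(o)\ge p(o')$ whenever $o\succ o'$. The history consists of $m$ independent draws from $p$. In addition, we allow an adversary who has seen these draws to replace some of them. The empirical distribution of the resulting history is $\hat p$.

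### The coverage loss

For any set $A$, let $F_A(K)$ be the largest probability of a $K$-element subset of $A$. It is attained by an initial segment. For a linear order $\succ'$, let $\mathrm{Top}_K(\succ')$ be the set of its first $K$ outcomes. The *coverage loss* is
$$\mathrm{closs}(\succ')=\max_{1\le K\le N}\big[F_\Omega(K)-p(\mathrm{Top}_K(\succ'))\big].$$

**Proposition 2.** *For every non-decreasing $f:\{1,\dots,N\}\to\mathbb R$,*
$$E_p[f(\mathrm{rank}(\succ',\cdot))]-E_p[f(\mathrm{rank}(\succ,\cdot))]\le(f(N)-f(1))\,\mathrm{closs}(\succ').$$

*Proof.* Summation by parts turns the left-hand side into
$$\sum_{K<N}(f(K+1)-f(K))\big[F_\Omega(K)-p(\mathrm{Top}_K(\succ'))\big].\qquad\square$$

The choice $f(r)=r/N$ shows that the ranking loss is at most the coverage loss. The choices $\min(r,M)/M$ and $-1/r$ cover the mean rank truncated at any scale $M$ and the mean reciprocal rank. In the other direction, the gap between the two losses can be exponential.

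**Example 1.** Take three groups of $q$ binary attributes. The target is the ordinary lexicographic order that examines the groups in the order $1,2,3$, and $p$ is uniform on its $2^q$ best outcomes. Let $\succ'$ have the same preferred values but examine the groups in the order $1,3,2$. The support of $p$ lies within the first $2^{2q}$ ranks of $\succ'$, so the ranking loss is at most $2^{-q}$. However, only one of the first $2^q$ outcomes of $\succ'$ is ever sold. The coverage loss is therefore at least $1-2^{-q}$.

For $P\subseteq A$, define the *regret* $\mathrm{reg}_A(P)=F_A(|P|)-p(P)$. We need three elementary facts about it. The sum in the third is an excess mass in the sense of Polonik (1995).

**Proposition 3.** *Let $P\subseteq P'\subseteq A$.*

*(a) If $K\le|P|$, then $F_A(K)-F_P(K)\le\mathrm{reg}_A(P)$.*

*(b) If $|P|\le K\le|P'|$, then $F_A(K)\le p(P)+F_{P'\setminus P}(K-|P|)+\mathrm{reg}_A(P)+\mathrm{reg}_A(P')$.*

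*(c) If $P\ne\emptyset$, then $\sum_{o\in A\setminus P}(p(o)-1/|P|)_+\le\mathrm{reg}_A(P)$.*

*Proof.* (a) The least probable element of an $i$-element subset has at most the $i$-th largest probability in $A$. Removing it does not increase the regret, and we repeat this until $K$ elements remain.

(b) Symmetrically, adding the most probable missing element does not increase the regret. Doing so inside $P'$, starting from $P$, gives
$$F_{P'}(K)-p(P)-F_{P'\setminus P}(K-|P|)\le\mathrm{reg}_{P'}(P)\le\mathrm{reg}_A(P).$$
Now apply (a) to $P'$.

(c) Let $T$ be the initial segment of $A$ of size $|P|$, and let $\theta=\min_Tp\le1/|P|$. Then
$$\mathrm{reg}_A(P)=\sum_{T\setminus P}(p-\theta)+\sum_{P\setminus T}(\theta-p).$$
All terms are nonnegative, and $p\le\theta$ on $A\setminus T$. □

### Accuracy of the counts

Fix an integer $L\ge10$ and put
$$\eta=2^{-L},\qquad\tau=\eta/L,\qquad\varphi(x)=(\eta^3x+\tau^3)^{1/3}.$$
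On $[0,\infty)$, the function $\varphi$ is increasing and has Lipschitz constant $\lambda=\eta L^2/3\le1/30$. Moreover,
$$\max(\eta x^{1/3},\tau)\le\varphi(x)\le\eta x^{1/3}+\tau,\qquad\lambda L=O(1),\qquad\lambda\eta=O(\tau).\tag{1}$$

A set is *local* if membership in it depends on at most $k$ attributes. A set is *simple* if it is the intersection of an arbitrary cube with a Boolean combination of at most six local sets. We call the history *accurate* if
$$|\hat p(E)-p(E)|\le\varphi(p(E))\quad\text{for every simple set }E.$$

There are at least $3^n$ cubes, so a direct union bound is too costly. However, Proposition 1(b) shows that only the last few constraints of a cube matter much. We exploit this by a chaining argument, in the spirit of bracketing bounds for empirical processes (Ossiander 1987).

**Proposition 4.** *Let $D=d^k+k\ln n+\ln(1/\delta)$. There is an absolute constant $c_0$ such that, if $m\ge c_0D/\eta^2$, then with probability at least $1-\delta$ the history is accurate after any replacement of at most $\tau m/2$ examples.*

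*Proof.* Replacements change each frequency by at most $\tau/2$. It therefore suffices to bound the deviation before replacement by $\varphi(p(E))/2$.

Let $C_0,\dots,C_h$ be the chain of $\Omega$, and put $C_{h+1}=\emptyset$. For $t\ge0$, let $\mathcal F_t$ consist of the sets $G\cap A'\cap(C_a\setminus C_b)$, where $G$ is a Boolean combination of at most six local sets and $A'$ is a cube fixing at most $kt$ attributes. There are at most $n^k2^{d^k}$ local sets and at most $(nd+1)^{kt}$ such cubes. Thus $\ln|\mathcal F_t|=O((t+1)D)$.

By Bernstein's inequality, a fixed set of probability $x$ has deviation at most $\sqrt{2xu/m}+2u/(3m)$, except with probability $2e^{-u}$. Take a union bound with failure probability $\delta2^{-t-1}$ for $\mathcal F_t$. For some $\alpha=O(D/m)$, with probability at least $1-\delta$,
$$|\hat p(E')-p(E')|\le\sqrt{(t+1)\alpha\,p(E')}+(t+1)\alpha\quad\text{for all }t\text{ and all }E'\in\mathcal F_t.\tag{2}$$

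Let $E=A\cap G$ be simple, with $A$ a cube, and let $x=p(E)$. Let $j_1>\dots>j_q$ index the blocks of $\Omega$ in which $A$ fixes an attribute. Put $j_0=h+1$, and $j_t=0$ for $t>q$. Let $A^t$ be the cube that keeps only the constraints of $A$ in blocks $j_1,\dots,j_{\min(t,q)}$. Define
$$E_t=E\cap(C_{j_{t+1}}\setminus C_{j_t}),\qquad R_t=A^t\setminus C_{j_{t+1}}.$$

The sets $E_t$, $t\ge0$, partition $E$. The constraints dropped from $A^t$ concern attributes that are constant on $C_{j_{t+1}}$. So $E_t$ is either empty or equal to $G\cap A^t\cap(C_{j_{t+1}}\setminus C_{j_t})$, and in both cases $E_t\in\mathcal F_t$.

The set $R_t$ also belongs to $\mathcal F_t$, and it contains every $E_{t'}$ with $t'>t$. It is empty for $t\ge q$, and Proposition 1(b) gives $p(R_t)\le2^{1-t}$ for $t<q$. Consequently,
$$p(E_t)\le\min(x,2^{2-t})\le x^{2/3}2^{(2-t)/3}.$$

Let $t^*=\lceil\log_2(32/\tau)\rceil=O(L)$. By (2), both $p(R_{t^*})$ and $\hat p(R_{t^*})$ are at most $\tau/8+O(L\alpha)$. Summing (2) over $E_0,\dots,E_{t^*}$ then gives
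$$|\hat p(E)-p(E)|\le O\big(\sqrt\alpha\,x^{1/3}+L^2\alpha\big)+\tau/8.$$
Since $L^2\eta^2=O(\tau)$, this is at most $(\eta x^{1/3}+\tau)/4\le\varphi(x)/2$ when $c_0$ is large enough. □

Until the statement of the Theorem in Section 5, we assume that the history is accurate. The Lipschitz bound then gives, for simple $E$,
$$\hat p(E)\le2p(E)+\tau,\qquad p(E)\le2\hat p(E)+2\tau,\qquad\frac{29}{30}\le\frac{\varphi(\hat p(E))}{\varphi(p(E))}\le\frac{31}{30}.\tag{3}$$
For simple sets $G,H$ with $p(G)\le x$, we also have
$$\big|(\hat p(G)-\hat p(H))_+-(p(G)-p(H))_+\big|\le2\varphi(x).\tag{4}$$
This is immediate if $p(H)\le x$. Otherwise the second positive part is zero, while $\hat p(G)\le x+\varphi(x)$ and $\hat p(H)\ge x-\varphi(x)$, because $x-\varphi(x)$ is increasing.

## 4 A learning algorithm

The algorithm has two ingredients: a test that certifies a node label as nearly correct, and a rule that fixes all nearly constant attributes at once.

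### Testing a node label

Let $B$ be a cube and $Y$ a set of at most $k$ free attributes. List the $Y$-cells of $B$ as $y_1,\dots,y_r$ by non-increasing $\hat p$, with a fixed rule for ties. Put
$$P_i=y_1\cup\dots\cup y_i,\qquad\kappa=p(B\setminus y_1),\qquad\hat\kappa=\hat p(B\setminus y_1).$$

A *probe* is a pair $(E,Z)$, where $E$ is a $Y'$-cell of $B$ for some $Y'\subseteq Y$, and $Z$ is a set of at most $k$ attributes free in $E$. Each probe yields pairs of sets $(G,H)$, called *challenges*, of two types.

1. Take a $Z$-cell $z$ of $E$ and an index $i\ge1$. Let $M$ be any set of size $|P_i|$ that is a union of $Y$-cells outside $E$, of $Z$-cells of $E$ other than $z$, and of sets $z\cap y_j$. The challenge is $(M\setminus P_i,\ P_i\setminus M)$.
2. Take two $Z$-cells $z,z'$ of $E$ that meet the same $Y$-cells. Let $y$ and $y'$ be the first and the last of these $Y$-cells in the list. The challenge is $(z\setminus y,\ z'\setminus y')$.

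The second type is close in spirit to inequality (1) of Fargier, Gimenez, and Mengin (2018). In both types, $G$ and $H$ are simple and $G\subseteq B\setminus y_1$, so (4) applies with $x=\kappa$.

We say that $Y$ *passes in* $B$ if $\hat p(G)-\hat p(H)\le7\varphi(\hat\kappa)$ for every challenge. The empty set always passes.

**Proposition 5.** *(a) The set $\mathrm{root}(B)$ passes in $B$.*

*(b) If $Y$ passes in $B$, then $p(G)-p(H)\le10\varphi(\kappa)$ for every challenge, and $\mathrm{reg}_B(P_i)\le20\varphi(\kappa)$ for every $i$.*

*Proof.* (a) Let $Y=\mathrm{root}(B)$. We show that $p(G)-p(H)\le4\varphi(\kappa)$ for every challenge. By (4) and (3), the empirical difference is then at most $6\varphi(\kappa)\le7\varphi(\hat\kappa)$.

For type 1, let $T$ be the initial segment of $B$ of size $|P_i|$. It is a union of $i$ of the $Y$-cells, so $\hat p(T\setminus P_i)\le\hat p(P_i\setminus T)$. By (4),
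$$p(M)-p(P_i)\le p(T)-p(P_i)\le2\varphi(\kappa).$$

For type 2, let $b$ and $b'$ be the best and the worst, for $\succ$, of the $Y$-cells that meet $z$. Match the part of $z$ in each cell other than $b$ with the part of $z'$ in the next better such cell. The parts have equal sizes, so $p(z\setminus b)\le p(z'\setminus b')$. Hence
$$\begin{aligned}p(z\setminus y)-p(z'\setminus y')&\le[p(z\cap b)-p(z\cap y)]+[p(z'\cap y')-p(z'\cap b')]\\&\le[p(b)-p(y)]+[p(y')-p(b')].\end{aligned}$$
The last step uses $p(b\setminus z)\ge p(y\setminus z)$ and $p(y'\setminus z')\ge p(b'\setminus z')$. In each final bracket, either the two cells coincide, or the first comes later than the second in the empirical list. In the latter case (4) bounds the bracket by $2\varphi(\kappa)$.

(b) Put $V=10\varphi(\kappa)$. The bound on challenges follows from (3) and (4).

Let $T$ be the initial segment of $B$ of size $|P_i|$. If $T$ is a union of $Y$-cells, the probe $(B,Y)$ allows $M=T$, and we are done.

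Otherwise, start with $E=B$. As long as $\mathrm{root}(E)\subseteq Y$, replace $E$ by its unique $\mathrm{root}(E)$-cell that meets both $T$ and its complement. This cell exists because $T\setminus E$ remains a union of $Y$-cells, while $T$ is not. The descent ends at a probe $(E,Z)$ with $Z=\mathrm{root}(E)\not\subseteq Y$.

Let $z$ be the best $Z$-cell of $E$ not contained in $T$. Then $T\setminus z$ is a union of $Y$-cells outside $E$ and of $Z$-cells of $E$. Call the nonempty sets $z\cap y_j$ *pieces*. They are $(Y\cup Z)$-cells of $B$, and their common size $\sigma$ divides both $|y_1|$ and $|z|$. So $|T\cap z|=a\sigma$ for an integer $a$ smaller than the number of pieces.

Let $M$ consist of $T\setminus z$ and the first $a$ pieces in the empirical list. The type 1 challenge gives $p(M)-p(P_i)\le V$. It remains to show that $p(T)-p(M)\le V$. This is trivial if $a=0$, so let $a\ge1$.

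Obtain $z'$ from $z$ by changing the value of one attribute of $Z\setminus Y$. It meets the same $Y$-cells as $z$; let $y,y'$ be the first and the last of them. Then $M$ contains $z\cap y$ and avoids $z\cap y'$. Recall that $|T\cap z|=|M\cap z|$.

If $z'$ is worse than $z$, put $\theta=\min_zp$, so that $p\le\theta$ on $z'$. Then
$$p(T)-p(M)\le\sum_{z\setminus M}(p-\theta)\le\sum_{z\setminus y}(p-\theta)\le p(z\setminus y)-p(z'\setminus y')\le V.$$
If $z'$ is better than $z$, put $\theta=\max_zp$, so that $p\ge\theta$ on $z'$. Then
$$p(T)-p(M)\le\sum_{z\cap M}(\theta-p)\le\sum_{z\setminus y'}(\theta-p)\le p(z'\setminus y)-p(z\setminus y')\le V.\qquad\square$$

### Managing nearly constant attributes

The test leaves a slack of order $\tau$ at each node, which could add up to $n\tau$ along a branch. To prevent this, we handle nearly constant attributes in bulk.

In a cube $A$, choose for each free attribute $W$ a most frequent value $\hat w$, its *mode*. Define the following sets of free attributes:
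$$S(A)=\{W:\hat p(A[W\ne\hat w])\le3\tau\},\qquad S'(A)=\{W:\hat p(A[W\ne\hat w])\le65\tau\}.$$
For a set $Q$ of free attributes, let $A_Q$ be the $Q$-cell in which they all take their modes. Call $Q$ *cheap* if $\hat p(A\setminus A_R)\le2200\tau$ for every $R\subseteq Q$ with $|R|\le k$.

A *move* is a pair $(Q,Y)$ of disjoint sets of free attributes such that:

- $Q$ is cheap and equals either $S(A)$ or $S'(A)\setminus Y$;
- $|Y|\le k$ and $Y$ passes in $A_Q$.

> **Algorithm 1: Learn($A$)**
>
> **Input:** a cube $A$, initially $\Omega$; the history; the parameter $L$.
> **Output:** a $k$-LP-tree over the free attributes of $A$.
>
> 1. If $|A|=1$, return the empty tree.
> 2. Choose a move $(Q,Y)$ that maximizes $|Q\cup Y|$, and put $B=A_Q$.
> 3. Create a path of single-child nodes, one for each attribute of $Q$, each ranking its mode first.
> 4. Below it, create a node labelled $Y$, with order $y_1>\dots>y_r$ and subtrees Learn($y_1$), …, Learn($y_r$). If $Y=\emptyset$, attach Learn($B$) directly.
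> 5. Return the resulting tree.

The returned order lists $y_1,\dots,y_r$ first, each ordered recursively, and then $A\setminus B$.

**Proposition 6.** *In every cube $A$ with $|A|>1$:*

*(a) some move satisfies $Q\cup Y\supseteq\mathrm{root}(A)$;*

*(b) every move satisfies $p(A\setminus A_Q)=O(\tau)$.*

*Proof.* Write $S=S(A)$ and $S'=S'(A)$, and use the blocks and chain of $A$. By (3) and Proposition 1(a):

(i) If $S$ meets a block of index greater than $j$, then $p(A\setminus C_j)\le32\tau$. If $S'$ does, then $p(A\setminus C_j)\le528\tau$.

We also need a bound in the other direction.

(ii) If $R$ consists of at most $k$ attributes from the first $j$ blocks, then $\hat p(A\setminus A_R)\le4p(A\setminus C_j)+2\tau$. If moreover $C_j\not\subseteq A_R$, the same bound holds for $\hat p(A)$.

To see this, let $A'$ be the $R$-cell containing $C_j$. By (3), $\hat p(A\setminus A')\le2p(A\setminus C_j)+\tau$, which settles the case $A'=A_R$. Otherwise, some $W\in R$ has a mode different from its value on $A'$. Then $\hat p(A')\le\hat p(A[W=\hat w])\le\hat p(A\setminus A')$, so $\hat p(A)\le2\hat p(A\setminus A')$.

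(a) If $S$ is cheap, take $Q=S$ and $Y=\mathrm{root}(A_S)$. This is a move by Proposition 5(a), and it covers $\mathrm{root}(A)$ by (R).

Suppose that $S$ is not cheap, and let $X_l$ be the last block it meets. Then $S'$ meets no later block, since otherwise (i) and (ii) with $j=l$ would make $S$ cheap: $4\cdot528+2<2200$. By (i), $p(A\setminus C_{l-1})\le32\tau$. So by (3), the first $l-1$ blocks lie in $S'$.

Thus $Q=S'\setminus X_l$ is exactly the union of the first $l-1$ blocks, and it is cheap by (ii). Since $S$ is not cheap, $\hat p(A)>2200\tau$. The second part of (ii), applied to single attributes, now shows that $A_Q=C_{l-1}$. Therefore $(Q,X_l)$ is a move by Proposition 5(a), and it covers $X_1$.

(b) We may assume $Q\ne\emptyset$. Let $X_l$ be the last block it meets. Since $Q\subseteq S'$, (i) gives $p(A\setminus C_{l-1})\le528\tau$.

If some $W\in Q\setminus X_l$ has a mode different from its value on $C_{l-1}$, then $p(C_{l-1})\le p(A[W\ne\hat w])\le132\tau$. Otherwise $C_{l-1}\setminus A_Q\subseteq A\setminus A_{Q\cap X_l}$, and this set has probability $O(\tau)$ by cheapness and (3). □

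The set $U=Q\cup Y$ chosen by the algorithm therefore has two properties.

**(U1)** $U$ is not a proper subset of $\mathrm{root}(A)$. In particular, it is nonempty.

**(U2)** If a free attribute $W$ is not in $U$, then $p(A[W\ne w])>\tau$ for every value $w$.

The first follows from Proposition 6(a) and the maximality of $|U|$. The second follows from $S(A)\subseteq U$ and (3).

### Running time

On an inaccurate history there might be no move with $U\ne\emptyset$. The call then returns any single-branch tree. With this convention, the following bound holds for all histories.

The recursion has depth at most $n$. At each depth, at most $m$ cubes contain an example. In a cube without examples, $S(A)$ contains all free attributes, so only singleton calls follow. Hence there are $O(nmd^k)$ calls.

Each call examines $O((n+1)^k)$ candidate moves. Each candidate involves at most $(n+1)^k$ cheapness checks and $(n+1)^kd^{O(k)}$ probes. A probe has $d^{O(k)}$ challenges of type 2.

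The challenges of type 1 need not be enumerated, since for given $z$ and $i$ it suffices to maximize $\hat p(M)$. The parts of $M$ come in three kinds, each with a common size and at most $d^k$ members. We try every triple of multiplicities with the right total size and take the most frequent parts of each kind. The total time is $n^{2k}\,\mathrm{poly}(n,m,d^k,L)$.

## 5 Analysis of the coverage loss

For a cube $A$, let $\rho_A(K)$ be the regret in $A$ of the first $K$ outcomes of Learn($A$). For the move chosen at $A$, put
$$e(A)=p(A\setminus B)+40\varphi(\kappa).$$
Propositions 5 and 6 give
$$e(A)=O(\varphi(\kappa))=O(\eta),\qquad\mathrm{reg}_A(y_1)\le e(A).\tag{5}$$
We also have, with $P_0=\emptyset$,
$$\rho_A(K)\le\begin{cases}e(A)&\text{if }K>|B|,\\ e(A)+\rho_{y_i}(K-|P_{i-1}|)&\text{if }|P_{i-1}|<K\le|P_i|.\end{cases}\tag{6}$$
In the first case, the first $K$ outcomes include all of $B$. In the second, use $F_A(K)\le F_B(K)+p(A\setminus B)$, then Proposition 3(b) in $B$, and then Proposition 5(b).

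### Flat cubes

Errors do not accumulate in a cube whose probability is spread out. To measure this, let $\xi(A)=\sum_{o\in A}(p(o)-1/|A|)_+$.

**Proposition 7.** *For every $K\le|A|$, we have $\rho_A(K)=O(\eta+\xi(A))$.*

*Proof.* By (U1), a cube $A'$ at recursion depth $j$ below $A$ has size at most $2^{-j}|A|$. Hence $p(A')\le2^{-j}+\xi(A)$. By (5) and (1),
$$e(A')=O\big(\eta2^{-j/3}+\tau+\lambda\xi(A)\big).$$
Apply (6) until it stops or has been used $L$ times. The error terms sum to $O(\eta+\xi(A))$. Any remaining regret is at most the probability of a cube at depth $L$, hence at most $\eta+\xi(A)$. □

### The most preferred branch

Let $A_0=\Omega$, and let $A_{v+1}$ be the first cell $y_1$ of the move chosen at $A_v$. The sequence ends with a singleton. *Step $v$* is the passage from $A_v$ to $A_{v+1}$, and its *cost* is $e_v=e(A_v)$.

The total cost of all steps may be far larger than $\eta$. We show that a given rank is affected only by a stretch of steps of total cost $O(\eta)$. The key fact is that whenever the algorithm fixes an attribute too early, it soon fixes all the attributes it has skipped.

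**Proposition 8.** *Let $J$ be the union of the first $j\ge0$ blocks of $A_s$, and suppose that step $s$ fixes an attribute outside $J$. Let $u>s$ be least such that all of $J$ is fixed in $A_u$. Then $\sum_{v=s}^{u-1}e_v=O(\eta)$.*

*Proof.* Let $C=C_j$ in the chain of $A_s$, and put $\psi_v=p(A_v\setminus C)$ for $v\ge s$. This sequence is non-increasing.

*Decay of $\psi_v$.* Let $g=(p-1/|A_{s+1}|)_+$. Proposition 3(c) and (5) give $g(A_s\setminus A_{s+1})\le e_s$. Step $s$ fixes some $W\notin J$ to a value $w$, and $A_s[W\ne w]\subseteq A_s\setminus A_{s+1}$. By Proposition 1(a), $g(A_s\setminus C)\le4e_s$. Since $p\le1/|A_{s+1}|+g$,
$$\psi_v\le2^{s+1-v}+O(\eta)\quad\text{for }v>s.\tag{7}$$

Call step $v$ *inner* if $s<v\le u-2$. Steps $s$ and $u-1$ cost $O(\eta)$, so it suffices to treat the inner steps.

*Cost of an inner step.* Some $W\in J$ is still free in $A_{v+1}$. Let $w$ be its value on $C$. Property (U2) gives
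$$\psi_v\ge p(A_v[W\ne w])>\tau.\tag{8}$$
With the notation of the move at $A_v$, take the probe $(B,\{W\})$ and the cells $z=B[W=w]$ and $z'=B[W=w']$ for some $w'\ne w$. Both meet every $Y$-cell. The type 2 challenge gives $p(z\setminus y_1)\le p(z')+10\varphi(\kappa)$. Both $z'$ and $B\setminus z$ avoid $C$, so
$$\kappa\le p(z\setminus y_1)+p(B\setminus z)\le2\psi_v+10\varphi(\kappa).$$
As $\lambda\le1/30$, it follows that $\varphi(\kappa)\le\varphi(2\psi_v)+\varphi(\kappa)/3$. By (5), (7) and (1),
$$e_v=O(\varphi(2\psi_v))=O\big(\eta2^{(s-v)/3}+\tau\big).\tag{9}$$

*Number of inner steps.* Suppose that $t\ge1$ inner steps fix an attribute outside $J$, and let $v$ be the last of them. Counting step $s$, at least $t$ such attributes are fixed between $A_s$ and $A_v$. By (8) and Proposition 1(b), $\tau<\psi_v\le2^{1-t}$. Thus $t=O(L)$.

At most one step passes from a cube that meets $C$ to a cube disjoint from $C$. Call an inner step *ordinary* if it is not that step and fixes only attributes of $J$. These attributes are constant on $C$, so an ordinary step removes no outcome of $C$.

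Suppose that steps $v$ and $v+1$ are both ordinary. Step $v+1$ fixes some attribute $W$ to a value $w$, and $W$ was not fixed at step $v$. By (U2),
$$\psi_v-\psi_{v+2}=p(A_v\setminus A_{v+2})\ge p(A_v[W\ne w])>\tau.$$
From index $s+1+L$ on, (7) gives $\psi_v=O(\eta)=O(L\tau)$. So only $O(L)$ disjoint pairs of consecutive ordinary steps can occur after that index. Since only $O(L)$ inner steps are not ordinary, there are $O(L)$ inner steps in all.

Summing (9) over them gives $O(\eta+L\tau)=O(\eta)$. □

**Proposition 9.** *For every $t$, we have $\mathrm{reg}_\Omega(A_t)=O(\eta)$.*

*Proof.* Let $K=|A_t|$, and let $T$ be the initial segment of $\Omega$ of size $K$. We may assume $T\ne A_t$. Let $s<t$ be least with $T\not\subseteq A_{s+1}$. Then $T\subseteq A_s$, so $\mathrm{reg}_\Omega(A_t)=\rho_{A_s}(K)$. By (6),
$$\rho_{A_s}(K)\le\sum_{v=s}^{u-1}e_v+\rho_{A_u}(K)\qquad(s\le u\le t),$$
and $\rho_{A_t}(K)=0$. In view of Proposition 7, it suffices to reach from $s$, at total cost $O(\eta)$, an index $u$ with $u\ge t$ or $\xi(A_u)=0$.

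Use the blocks and chain of $A_s$. Suppose that the first $j$ blocks are fixed in $A_u$. Then $|A_u|\le|C_j|$, and $A_u$ is either contained in $C_j$ or disjoint from it. In the disjoint case, $p\le1/|C_j|\le1/|A_u|$ on $A_u$, because $C_j$ is an initial segment of $A_s$. Then $\xi(A_u)=0$ and we are done. So whenever we reach such an index at cost $O(\eta)$, we may assume $A_u\subseteq C_j$.

Let $X_l$ be the last block in which step $s$ fixes an attribute. By Proposition 8, we reach at cost $O(\eta)$ an index $u'>s$ at which the first $l-1$ blocks are fixed. We may assume $A_{u'}\subseteq C_{l-1}$.

Next we reach, at a further cost $O(\eta)$, an index $u\ge u'$ at which $X_l$ is fixed too. If it already is, take $u=u'$. Otherwise, by (R), its free part $X'$ is $\mathrm{root}(A_{u'})$. By (U1), there are two cases.

- Step $u'$ fixes exactly $X'$. Take $u=u'+1$.
- Step $u'$ fixes an attribute outside $X'$. Apply Proposition 8 at $u'$ with $j=1$.

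We may now assume $A_u\subseteq C_l$. Then $C_l$ meets $A_{s+1}$. The attributes fixed at step $s$ are constant on $C_l$, so $C_l\subseteq A_{s+1}$, and hence $T\not\subseteq C_l$. Both $T$ and $C_l$ are initial segments of $A_s$. Therefore $|A_t|=|T|>|C_l|\ge|A_u|$, which gives $u>t$. □

### The learning guarantee

**Theorem.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $0<\varepsilon,\delta\le1/2$, and let $p$ be non-increasing along a $k$-LP-tree of any size. Draw*
$$m\ \ge\ c_1\,\frac{d^k+k\ln n+\ln(1/\delta)}{\varepsilon^2}$$
*independent examples from $p$, and let an adversary replace at most $c_2\varepsilon m/\log_2(1/\varepsilon)$ of them. For a suitable $L=\log_2(1/\varepsilon)+O(1)$, Algorithm 1 runs in time $n^{2k}\,\mathrm{poly}(n,m,d^k)$. With probability at least $1-\delta$, it returns a $k$-LP-tree whose order $\succ'$ satisfies*
$$p(\mathrm{Top}_K(\succ'))\ \ge\ \max_{T\subseteq\Omega,\ |T|=K}p(T)-\varepsilon\qquad\text{for all }K=1,\dots,N.$$

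*Proof.* We show that $\mathrm{closs}(\succ')=O(\eta)$ on every accurate history. The theorem then follows from Proposition 4, with $\eta$ a small enough multiple of $\varepsilon$.

Fix $K$, and let $t$ be largest with $|A_t|\ge K$. The first $K$ outcomes of $\succ'$ lie in $A_t$. By Propositions 3(a) and 9,
$$\rho_\Omega(K)=F_\Omega(K)-F_{A_t}(K)+\rho_{A_t}(K)\le O(\eta)+\rho_{A_t}(K).$$
If $A_t$ is a singleton, the last term is zero. Otherwise $K>|y_1|$ for the move at $A_t$. By (6), $\rho_{A_t}(K)$ is at most $e_t$ plus, possibly, a regret inside a cell $y_i$ with $i\ge2$. Since $|y_i|=|y_1|$, Proposition 3(c) and (5) give
$$\xi(y_i)\le\mathrm{reg}_{A_t}(y_1)=O(\eta).$$
By Proposition 7, that regret is $O(\eta)$. □

We also obtain exact identification under the hypothesis of Fargier, Gimenez, and Mengin (2018, Proposition 2), together with a version that allows ties.

**Corollary.** *Suppose that $\hat p$ is non-increasing along a $k$-LP-tree. For a suitable $L=\log_2m+O(1)$, Algorithm 1 orders all outcomes by non-increasing frequency. If $\hat p$ is strictly decreasing along the tree, it returns exactly that tree's order.*

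*Proof.* Take $p=\hat p$. The history is then accurate for every $L$, so the coverage loss is $O(\eta)$. It is also an integer multiple of $1/m$, hence zero once $\eta$ is a small enough multiple of $1/m$. □

### Lower bounds

We use two standard testing bounds (see Tsybakov 2009, Chapter 2). Suppose that $m$ independent draws identify one of $M\ge2$ distributions with error probability at most $\delta$, and that the pairwise Kullback–Leibler divergences are at most $\beta$. Then
$$m\beta\ge(1-\delta)\ln M-\ln2\quad\text{(Fano)},\qquad m\beta\ge\ln\frac1{4\delta}\quad\text{(Bretagnolle–Huber)}.$$

**Proposition 10.** *Let every attribute have $d$ values, and let $\varepsilon\le1/250$ and $\delta\le1/8$. Any learner that achieves coverage loss at most $\varepsilon$ with probability at least $1-\delta$, for all targets and distributions in the model, needs at least a constant times $(d^k+k\ln n+\ln(1/\delta))/\varepsilon^2$ examples, even without corruption. No sample size suffices if the adversary may replace $250\varepsilon m$ examples.*

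*Proof.* Let $\mathcal G$ be a family of local sets of a common size $K\in[N/3,N/2]$, with $|G\setminus G'|\ge N/20$ for distinct members. Put $\gamma=25\varepsilon$ and
$$p_G=\frac{1-\gamma}{N}+\frac{\gamma}{K}\mathbf 1_G.$$
This distribution is non-increasing along a $k$-LP-tree whose root ranks the cells of $G$ first. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence allows $\beta=18\gamma^2$.

Let $\hat G$ be the learner's first $K$ outcomes. Its regret under $p_G$ is $\gamma|G\setminus\hat G|/K$. If this were at most $\varepsilon$ for distinct $G$ and $G'$, we would have
$$|G\setminus G'|\le|G\setminus\hat G|+|G'\setminus\hat G|\le2\varepsilon K/\gamma\le N/25,$$
a contradiction. So a successful learner identifies $G$.

We use two families. For the first, fix $k$ attributes, and greedily choose sets of $\lfloor d^k/2\rfloor$ of their cells at pairwise Hamming distance at least $d^k/10$. This yields at least two sets, and the Gilbert–Varshamov count shows that $\ln|\mathcal G|$ is at least a constant times $d^k$.

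For the second, identify values with $0,\dots,d-1$. For each set $Z$ of $k$ attributes, take the outcomes whose sum over $Z$, reduced modulo $d$, is less than $\lfloor d/2\rfloor$. These $\binom nk$ sets are pairwise independent under the uniform distribution, so $|G\setminus G'|\ge2N/9$.

The testing bounds show that $m\varepsilon^2$ is at least a constant times $d^k+\ln\binom nk+\ln(1/\delta)$. The first claim follows, because $k\ln n\le\ln\binom nk+k\ln k$ and $k\ln k=O(d^k)$.

Finally, a draw from $p_G$ can be coupled with a uniform outcome so that they differ with probability at most $\gamma$. By Markov's inequality, $10\gamma m=250\varepsilon m$ replacements turn the history into the coupled uniform sample with probability at least $9/10$. On a uniform sample, a learner tolerating this would succeed for each $G$ with probability at least $7/8-1/10>1/2$. This is impossible for two distinct members of $\mathcal G$. □

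## 6 Conclusion and perspectives

A history of size logarithmic in the number of attributes suffices to learn a single LP-tree whose top-$K$ lists are all nearly optimal. The sample size is optimal in $n$, $d$, $k$, $\varepsilon$ and $\delta$, and the running time is polynomial for fixed $k$, whatever the size of the target.

The constants were chosen to keep the proofs short, and the algorithm has not been evaluated experimentally. Two questions remain open: whether the logarithmic gap in the tolerated corruption can be closed, and whether a similar guarantee holds for mixtures of LP-trees, which model several groups of customers.
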